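# A short proof of selection consistency for the validated information criterion

Claude

*Autonomous unpublished manuscript*

## Summary

Ma & Zhang (2015) showed that their validated information criterion consistently selects the structural dimension of a dimension reduction model. Their argument expands the estimator in every model up to the true one, and imports two lemmas to control the kernel smoothing. This note gives a simpler, self-contained proof. Underfitted models are excluded by compactness, with no expansion of their estimators, and the smoothing error is bounded using one matrix identity and one elementary martingale inequality. The assumptions are the original kernel, smoothness, moment, bandwidth and identification conditions, together with the uniformity, localization, differentiability and rank requirements that the original proof leaves implicit. Kernels of any order, unbounded responses and the whole original range of bandwidth rates are covered.

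*Some key words*: Dimension reduction; Information criterion; Martingale inequality; Selection consistency; Smoother matrix; Structural dimension.

## 1. Introduction

Suppose that a response $Y$ depends on a covariate $X\in\mathbb R^p$ only through $\beta^{\mathrm T}X$. The least possible number of columns of $\beta$ is the structural dimension $d$. For inverse regression estimators it can be found from the eigenvalues of a matrix (Li, 1991; Zhu et al., 2006), and for nonparametric estimators by crossvalidation (Xia et al., 2002). Neither device suits the estimating equations of Ma & Zhu (2012). For these, Ma & Zhang (2015) proposed fitting $k$ directions, appending a fixed extra direction, and measuring how far the equations of dimension $k+1$ are from being satisfied. Their Theorem 1 states that the penalized measure selects $d$ consistently. Huling & Yu (2022) extended the method to stratified populations. I know of no earlier simplification of the consistency proof.

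That proof has two layers. The first removes the kernel estimators by appeal to Lemmas 3 and 4 of Ma & Zhu (2012). The second derives, for every $k\le d$, a linear representation of the estimator about a pseudo-true value, carries it into the enlarged model, and applies the central limit theorem.

This note shortens the second layer and replaces the first by a direct calculation. The last column of an enlarged matrix does not depend on the data. The two enlargements in the criterion therefore range over disjoint sets, and when $k<d$ one of these sets contains no solution of the population equation. It then does not matter whether the underfitted estimator converges. As for the smoothing, conditioning on the indices makes the kernel estimator a fixed matrix, random denominators included. Crude bounds on its entries, column sums and bias are enough. No influence function, central limit theorem, $U$-statistic theory or derivative of a kernel estimator is needed. The only limit theorem quoted is the law of large numbers, in its uniform version.

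The individual devices are classical. Products of kernel residuals were studied by Robinson (1988), and through the smoother matrix by Speckman (1988). The martingale inequality is a crude form of that of Freedman (1975). Quadratic forms are treated as martingales in Hall (1984), and discretization of the index appears in Härdle et al. (1993). The rate argument at $k=d$ follows Pakes & Pollard (1989), and the final comparison of penalties is standard in moment selection (Andrews, 1999). The use of two enlargements to avoid a single solution is due to Ma & Zhang (2015), who apply it to two limiting matrices instead of two sets.

## 2. Validated information criterion

Let $O_i=(X_i,Y_i)$ $(i=1,\ldots,n)$ be independent copies of $O=(X,Y)$. Every parameter matrix has the identity as its upper block. Given functions $a$ and $g$ and a $p\times q$ matrix $\theta$, put

$$\alpha_\theta(u)=E\{a(X)\mid\theta^{\mathrm T}X=u\},\qquad \mu_\theta(u)=E\{g(Y,u)\mid\theta^{\mathrm T}X=u\},$$

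$$f(O,\theta)=\operatorname{vec}\big[\{a(X)-\alpha_\theta(\theta^{\mathrm T}X)\}\{g(Y,\theta^{\mathrm T}X)-\mu_\theta(\theta^{\mathrm T}X)\}\big].\tag{1}$$

The feasible version $\hat f(O_i,\theta)$ replaces the two conditional means by weighted averages of the $a(X_j)$ and the $g(Y_j,\theta^{\mathrm T}X_j)$. The weights are $K_{ij}/\sum_lK_{il}$, where $K_{ij}=K\{\theta^{\mathrm T}(X_j-X_i)/h\}$ and a ratio with zero denominator is taken to be zero. The leave-one-out choice $K_{ii}=0$ is also allowed. Write

$$F(\theta)=E\{f(O,\theta)\},\qquad F_n(\theta)=\frac1n\sum_{i=1}^nf(O_i,\theta),\qquad \hat F(\theta)=\frac1n\sum_{i=1}^n\hat f(O_i,\theta).$$

For $0<k<p$, the estimator $\hat\beta_{(k)}$ minimizes $\hat F(\beta)^{\mathrm T}W\hat F(\beta)$ over a set of $p\times k$ matrices, where $W$ is fixed and positive definite. We have $0<d<p$, and for $k=d$ the set contains the true value $\beta^0$.

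If $\beta$ has $(k+1)$th row $\beta^{\mathrm U}$ and subsequent rows $\beta^{\mathrm L}$, its enlargement by $v\in\mathbb R^{p-k-1}$ is

$$\gamma(\beta,v)=\begin{pmatrix}I_k&0\\0&1\\\beta^{\mathrm L}-v\beta^{\mathrm U}&v\end{pmatrix}.$$

This matrix is affine in $\beta$, and its column space contains that of $\beta$. For each $k<p-1$ fix $v_1\ne v_2$; for $k=p-1$ both vectors are empty. The criterion is

$$\mathrm{VIC}(k)=\frac n2\sum_{j=1}^2\big\|\hat F\{\gamma(\hat\beta_{(k)},v_j)\}\big\|^2+pk\log n.\tag{2}$$

Under the dimension reduction model, $E\{g(Y,\theta^{\mathrm T}X)\mid X\}=\mu_\theta(\theta^{\mathrm T}X)$ whenever the column space of $\theta$ contains that of $\beta^0$. Conditioning on $X$ in (1) therefore gives

$$F(\beta^0)=0,\qquad F\{\gamma(\beta^0,v_j)\}=0\quad(j=1,2).\tag{3}$$

## 3. Selection consistency

For $k\le d$, let $B_k$ be a compact convex set of $p\times k$ parameter matrices, with $\beta^0\in B_d$. These sets may be arbitrarily small. Let $\Theta$ stand for any one of the compact convex sets

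$$B_d,\qquad \gamma(B_k,v_j)\quad(k\le d;\ j=1,2),$$

and let $q$ be the number of columns of its members. The bounds below are uniform in $\theta\in\Theta$. The functions $a$ and $g$, the kernel and the bandwidth may depend on $q$.

*Condition* 1. The kernel $K$ is a product of $q$ copies of a compactly supported Lipschitz function whose integral is one and whose moments of orders $1,\ldots,m-1$ vanish.

*Condition* 2. The index $\theta^{\mathrm T}X$ has a density $\pi_\theta$, and $\pi_\theta$, $\alpha_\theta\pi_\theta$ and $\mu_\theta\pi_\theta$ have bounded continuous derivatives of order $m$.

*Condition* 3. The functions $\pi_\theta$, $E(\|a\|^2\mid\theta^{\mathrm T}X)$ and $E(\|g\|^2\mid\theta^{\mathrm T}X)$ are bounded, and $E\|X\|<\infty$. For some $c,\rho>0$, almost surely $\pi_\theta(\theta^{\mathrm T}X)\ge c$ whenever $\theta^{\mathrm T}X$ is within distance $\rho$ of $G=\{u:g(\cdot,u)\not\equiv0\}$.

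*Condition* 4. The bandwidth $h$ is of exact order $n^{-\kappa}$, with $1/(4m)<\kappa<1/(2q)$.

*Condition* 5. For each $k\le d$, at most one $p\times k$ parameter matrix is a zero of $F$.

*Condition* 6. (i) For $k\le d$, $\mathrm{pr}(\hat\beta_{(k)}\in B_k)\to1$.

(ii) On $\Theta$, both $f(O,\theta)$ and $g(Y,\theta^{\mathrm T}X)$ are continuously differentiable in the free entries of $\theta$, with $\|\partial f/\partial\theta\|$ and $\|\partial g/\partial\theta\|^2$ bounded by an integrable function $H(O)$.

(iii) The derivative of $F$ at $\beta^0$ has full column rank, and $f$ has finite variance at the matrices in (3).

Conditions 1–5 correspond to those of Ma & Zhang (2015). They state theirs at the limiting matrices but apply them at estimated ones, as in their display (A1), so uniformity near the limits is implicit. They write $h=O(n^{-\kappa})$, which must mean exact order, since otherwise $h$ could be arbitrarily small. They also bound the densities of $X$ and $\theta^{\mathrm T}X$ away from zero, the customary way of making $X$ bounded. For bounded $X$, their locally Lipschitz derivatives are bounded and $E\|X\|$ is finite.

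Condition 2 is used only through the Taylor bound

$$\int K(t)\,r(u+ht)\,\mathrm dt=r(u)+O(h^m)\qquad(r=\pi_\theta,\ \alpha_\theta\pi_\theta,\ \mu_\theta\pi_\theta).\tag{4}$$

A density that is smooth on $\mathbb R^q$ cannot be bounded away from zero on its whole support, so the original conditions disregard boundary effects. The lower bound in Condition 3 is weaker than the original one and need not conflict with smoothness. It holds, for example, for nondegenerate normal $X$ when $g$ contains a compactly supported trimming factor in $u$.

Condition 6 is not in the printed statement of the theorem, but it justifies steps that the printed proof takes. That proof treats every $\hat\beta_{(k)}$, $k\le d$, as consistent for a limit, which gives (i) with $B_k$ a small ball. Part (i) is also automatic if the minimization is over $B_k$. The proof differentiates $f$ and $\hat f$ and replaces averaged derivatives by expectations; (ii) is a domination hypothesis of the usual kind for such steps. Finally, its matrix inversion in (A3) and its central limit theorem require (iii). The inversion is needed there for every $k\le d$, whereas (iii) concerns only $k=d$. I do not claim that Conditions 1–5 suffice without this implicit regularity.

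**Theorem 1** (Ma & Zhang, 2015). *Suppose that Conditions 1–6 hold, and let $\hat d$ minimize* (2) *over $0<k<p$. Then $\mathrm{pr}(\hat d=d)\to1$ as $n\to\infty$.*

The kernel estimators enter only through the following statement, which does not require the model to hold at $\theta$.

**Proposition 1.** *Under Conditions 1–4 and 6(ii), $\sup_{\theta\in\Theta}\|\hat F(\theta)-F_n(\theta)\|=o_{\mathrm p}(n^{-1/2})$.*

Both results are proved in the Appendix. The argument also covers the variants discussed by Ma & Zhang (2015). For a linear combination of functions of the form (1), apply Proposition 1 to each summand. If $F$ has up to $r$ zeros in each dimension $k\le d$, then $r+1$ distinct vectors $v_j$ give $r+1$ disjoint sets, one of which contains no zero. The proof is then unchanged, provided that $\beta^0$ is the only zero in $B_d$.

## Appendix

### *Proof of Theorem* 1

The uniform law of large numbers (Jennrich, 1969, Theorem 2) states that if a measurable function of $O$ depends continuously on a parameter in a compact set, and has an integrable envelope, then its sample mean converges uniformly to its expectation. By Conditions 3 and 6(ii), it applies to $f$ and $\partial f/\partial\theta$, and $F$ is continuously differentiable. Thus $F_n-F$ and its derivative tend to zero uniformly on $\Theta$. With Proposition 1, this gives

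$$\sup_{\theta\in\Theta}\|\hat F(\theta)-F(\theta)\|=o_{\mathrm p}(1).\tag{A1}$$

If $\theta^0\in\Theta$ is one of the matrices in (3), then $F(\theta^0)=0$, and $F_n(\theta^0)=O_{\mathrm p}(n^{-1/2})$ by Chebyshev's inequality. Integrating the derivative of $F_n-F$ from $\theta^0$ to $\theta$, and using Proposition 1 again, we obtain

$$\hat F(\theta)=F(\theta)+O_{\mathrm p}(n^{-1/2})+o_{\mathrm p}(1)\|\theta-\theta^0\|\tag{A2}$$

uniformly on $\Theta$. By Condition 6(i), we may assume that $\hat\beta_{(k)}\in B_k$ for all $k\le d$.

Let $k<d$. The compact sets $\gamma(B_k,v_1)$ and $\gamma(B_k,v_2)$ are disjoint, because their members have different last columns. Since $k+1\le d$, Condition 5 shows that one of them contains no zero of $F$. On that set $\|F\|\ge c_k>0$, so (A1) yields

$$\mathrm{VIC}(k)\ge n\{c_k^2/2+o_{\mathrm p}(1)\}.$$

Let $k=d$. For some $c_d>0$ we have $\|F(\beta)\|\ge c_d\|\beta-\beta^0\|$ on $B_d$. This follows near $\beta^0$ from the rank condition, and elsewhere from compactness and Condition 5. As $\hat\beta_{(d)}$ is a minimizer, $\|\hat F(\hat\beta_{(d)})\|$ is at most a constant times $\|\hat F(\beta^0)\|=O_{\mathrm p}(n^{-1/2})$. Hence (A2) gives

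$$\{c_d-o_{\mathrm p}(1)\}\|\hat\beta_{(d)}-\beta^0\|\le O_{\mathrm p}(n^{-1/2}).$$

So $\gamma(\hat\beta_{(d)},v_j)$ is within $O_{\mathrm p}(n^{-1/2})$ of $\gamma(\beta^0,v_j)$, which is a zero of the Lipschitz function $F$. By (A2), $\hat F\{\gamma(\hat\beta_{(d)},v_j)\}=O_{\mathrm p}(n^{-1/2})$, and therefore

$$\mathrm{VIC}(d)=pd\log n+O_{\mathrm p}(1).$$

For $k>d$, the penalty alone gives $\mathrm{VIC}(k)\ge pd\log n+p\log n$. Each of the finitely many values $\mathrm{VIC}(k)$, $k\ne d$, thus exceeds $\mathrm{VIC}(d)$ with probability tending to one. ∎

### *Proof of Proposition* 1

**Lemma A1.** *If $Z_1,\ldots,Z_n$ are martingale differences with conditional variances at most $s^2/n$, where $s>0$ is constant, then for every $t>0$,*

$$\mathrm{pr}\Big(\Big|\sum_iZ_i\Big|>ts,\ \max_i|Z_i|\le s\Big)\le2e^{1-t}.$$

*Proof.* For all real $x$, $e^x1(|x|\le1)\le1+x+x^2$. Each factor of $\prod_ie^{Z_i/s}1(|Z_i|\le s)$ therefore has conditional mean at most $1+1/n$, and the product has mean at most $e$. Apply Markov's inequality, and repeat with $-Z_i$. ∎

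Working entry by entry, we take $a$ and $g$ to be scalar. By Conditions 3 and 6(ii), we can enlarge the integrable function $H$ so that it also bounds $1$, $\|X\|$, $a^2$ and $\sup_\Theta g^2$. Below, $n$ is large, and $C$ and the constants in $O(\cdot)$ are nonrandom and independent of $n$, $\theta$, $i$ and $j$. Put

$$N=nh^q,\qquad t=\log^2n,\qquad\delta=h^m+tN^{-1/2}.$$

Condition 4 gives $\delta^2=o(n^{-1/2})$. We show that $\sup_\Theta|\hat F-F_n|\le C\delta^2$ with probability tending to one.

Choose an $n^{-7}$-net of $\Theta$ whose size is polynomial in $n$. Lemma A1 will be applied $O(n)$ times at each net point, always with the above $t$. The union of all the exceptional events then has probability tending to zero. We discard this union, and also the event $\sum_iH(O_i)>2nE(H)$, whose probability tends to zero by the law of large numbers.

*Step* 1: *the smoother matrix.* Fix a net point $\theta$, omit it from subscripts, and let $U_i=\theta^{\mathrm T}X_i$. Let $\phi$ be one of $1$, $\alpha$ and $\mu$, all of which are bounded by Condition 3. Given $U_i$, the variables $K_{ij}\phi(U_j)$, $j\ne i$, are independent and bounded. Their variances are $O(h^q)$ and, by (4), their means are $h^q\{\phi(U_i)\pi(U_i)+O(h^m)\}$. Likewise, the $|K_{ji}|$ have means and variances $O(h^q)$. The terms with $j=i$ are $O(1)$. Lemma A1, applied to the centred variables with $s=CN^{1/2}$, gives

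$$\frac1N\sum_jK_{ij}\phi(U_j)=\phi(U_i)\pi(U_i)+O(\delta),\qquad\frac1N\sum_j|K_{ji}|\le C.\tag{A3}$$

Call $i$ active if $U_i$ is within distance $\rho$ of $G$. For active $i$, define

$$S_{ij}=\frac{K_{ij}}{\sum_lK_{il}},\qquad b_i=\alpha(U_i)-\sum_jS_{ij}\alpha(U_j),\qquad b'_i=\mu(U_i)-\sum_jS_{ij}\mu(U_j).$$

For inactive $i$, set these quantities to zero. By (A3) with $\phi=1$, the active denominators are at least $cN/2$. Hence (A3) implies

$$|S_{ij}|\le C/N,\qquad\sum_i|S_{ij}|\le C,\qquad|b_i|+|b'_i|\le C\delta.\tag{A4}$$

Let $\xi_i=a(X_i)-\alpha(U_i)$ and $\varepsilon_i=g(Y_i,U_i)-\mu(U_i)$. If $i$ is inactive, then $g$ vanishes throughout the kernel window about $U_i$, so $\varepsilon_i=0$ and $\hat f(O_i,\theta)=0$. Consequently

$$nF_n=\xi^{\mathrm T}\varepsilon,\qquad n\hat F=\{b+(I-S)\xi\}^{\mathrm T}\{b'+(I-S)\varepsilon\}.$$

With the symmetric matrix $M=S^{\mathrm T}S-S-S^{\mathrm T}$, subtraction gives

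$$n(\hat F-F_n)=b^{\mathrm T}b'+\xi^{\mathrm T}(I-S)^{\mathrm T}b'+\varepsilon^{\mathrm T}(I-S)^{\mathrm T}b+\xi^{\mathrm T}M\varepsilon.\tag{A5}$$

By (A4), the entries of $(I-S)^{\mathrm T}b$ and $(I-S)^{\mathrm T}b'$ are $O(\delta)$, and those of $M$ are $O(1/N)$. All these entries are functions of $U_1,\ldots,U_n$.

*Step* 2: *the four terms.* Given $U_1,\ldots,U_n$, the observations are independent, and $\xi_i$ and $\varepsilon_i$ have mean zero and bounded variance. Outside the discarded events, $\sum_i(\xi_i^2+\varepsilon_i^2)\le Cn$, so each of these variables is $O(n^{1/2})$.

Let $\omega>0$ be a constant, and let $w_i$ be a function of $U_1,\ldots,U_n$ and $O_1,\ldots,O_{i-1}$. Apply Lemma A1 with $s=C\omega n^{1/2}$ to the martingale differences $w_i1(|w_i|\le\omega)\xi_i$, and to their analogues with $\varepsilon_i$. It shows that, outside the discarded events,

$$\max_i|w_i|\le\omega\quad\text{implies}\quad\Big|\sum_iw_i\xi_i\Big|+\Big|\sum_iw_i\varepsilon_i\Big|\le C\omega n^{1/2}t.\tag{A6}$$

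The first term of (A5) is $O(n\delta^2)$ by (A4). The next two are $O(\delta n^{1/2}t)$ by (A6). The last equals

$$\sum_iM_{ii}\xi_i\varepsilon_i+\sum_i\Big(\sum_{j<i}M_{ij}\varepsilon_j\Big)\xi_i+\sum_i\Big(\sum_{j<i}M_{ij}\xi_j\Big)\varepsilon_i.$$

The diagonal sum is $O(n/N)$. By (A6), each inner sum is $O(n^{1/2}t/N)$. By (A6) once more, with the inner sums as weights, both double sums are $O(nt^2/N)$. Since $tn^{-1/2}\le tN^{-1/2}\le\delta$, every one of these bounds is $O(n\delta^2)$. Thus $|\hat F-F_n|\le C\delta^2$ on the net.

*Step* 3: *between net points.* Move $\theta$ within $\Theta$ by at most $\eta=n^{-7}$ from a net point. We have $H(O_i)\le Cn$ and $h^{-1}\le n$. Hence $U_i$ and $f(O_i,\theta)$ change by $O(n\eta)$, $g(Y_i,U_i)$ by $O(n^{1/2}\eta)$, and $K_{ij}$ by $O(n^2\eta)$.

If $i$ was inactive, its kernel window still misses $G$, and $\hat f(O_i,\theta)$ remains zero. If $i$ was active, its denominator stays above one, so its weights are $O(1)$ and change by $O(n^3\eta)$. The two residuals forming $\hat f(O_i,\theta)$ are then $O(n^{3/2})$ and change by $O(n^{9/2}\eta)$. Altogether $\hat F-F_n$ changes by $O(n^6\eta)=O(n^{-1})=O(\delta^2)$, which completes the proof. ∎

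## References

Andrews, D. W. K. (1999). Consistent moment selection procedures for generalized method of moments estimation. *Econometrica* **67**, 543–64.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Prob.* **3**, 100–18.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Mult. Anal.* **14**, 1–16.

Härdle, W., Hall, P. & Ichimura, H. (1993). Optimal smoothing in single-index models. *Ann. Statist.* **21**, 157–78.

Huling, J. D. & Yu, M. (2022). Sufficient dimension reduction for populations with structured heterogeneity. arXiv:2212.12394.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* **40**, 633–43.

Li, K. C. (1991). Sliced inverse regression for dimension reduction (with Discussion). *J. Am. Statist. Assoc.* **86**, 316–42.

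Ma, Y. & Zhang, X. (2015). A validated information criterion to determine the structural dimension in dimension reduction models. *Biometrika* **102**, 409–20.

Ma, Y. & Zhu, L. P. (2012). A semiparametric approach to dimension reduction. *J. Am. Statist. Assoc.* **107**, 168–79.

Pakes, A. & Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* **57**, 1027–57.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. *Econometrica* **56**, 931–54.

Speckman, P. (1988). Kernel smoothing in partial linear models. *J. R. Statist. Soc.* B **50**, 413–36.

Xia, Y., Tong, H., Li, W. K. & Zhu, L. X. (2002). An adaptive estimation of dimension reduction space (with Discussion). *J. R. Statist. Soc.* B **64**, 363–410.

Zhu, L. X., Miao, B. Q. & Peng, H. (2006). On sliced inverse regression with high-dimensional covariates. *J. Am. Statist. Assoc.* **101**, 630–43.
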